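# Worst-case Gain Errors versus White Noise in Non-fragile Finite-time Stabilization of Discrete Mean-field Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-time stabilization of linear discrete mean-field stochastic systems whose gains suffer deterministic, time-varying, norm-bounded errors at Bernoulli-distributed instants. The best worst-case performance over all causal controllers is compared with a Riccati equation in which the errors are replaced by white noise. Let $\rho$ be the error bound and $\nu$ the larger dimension of the uncertain matrix. For the $\ell_q$ norm of the weighted second moments, $1\le q<\infty$, noise of variance $\rho^2/\nu$ gives a lower bound and noise of variance $(2q-1)\rho^2$ gives an upper bound. The constant $2q-1$ is best possible. The controller behind the upper bound knows the initial state and retunes its gains from the current mean and covariance.

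It follows that one Riccati condition is necessary for finite-time stabilization on a horizon $T$. For any $\delta>0$, it is also sufficient once the error bound is divided by $\sqrt{\nu(1+2\ln T/\delta)}$ and the state bound is multiplied by $\mathrm e^{\delta}$. The logarithm cannot be removed from this condition. An example shows that linear controllers can lose a factor of order $T/\ln T$.

## I. Introduction

In a large population, each member responds to the average behavior of the others. Mean-field stochastic systems model this by placing the expected state in the system equation. Their discrete-time linear-quadratic theory rests on a pair of coupled Riccati equations [2].

Finite-time stability, understood here in the boundedness sense, asks that the state remain below a prescribed level at every instant of a given horizon. Exact conditions are known for deterministic linear systems [3], and systems with multiplicative noise were treated through state transition matrices in [4]. The design problem is harder than linear-quadratic control because one controller has to meet $T$ separate constraints.

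A further difficulty is that gains are never implemented exactly, and optimal designs can be very sensitive to such errors [5]. Non-fragile control addresses this, usually by certifying a fixed gain through a Riccati equation or a linear matrix inequality [6]. Multiplicative white noise has also been used as a surrogate for deterministic uncertainty [7], [8]. These methods certify a particular design. They do not bound its distance from the best possible finite-time controller.

Zhang, Deng and Shi [1] combined the three themes and sought conditions that are both non-conservative and usable for design. Their state transition matrices have order $4^T$, and their design inequality is proposed only as a sufficient condition. Their reduction to a Lyapunov equation of fixed order does not hold in general (Remark 4.2). To our knowledge, no published design for this problem comes with a guarantee relative to all controllers.

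In this paper we give such a design. A gain error enters through the same channel as the control. The controller cannot predict it, but can prevent successive errors from accumulating in any one constraint. What remains is no worse than white noise of a somewhat larger variance. The contributions are as follows.

- The optimal worst-case cost over all causal controllers is enclosed between two values of one white-noise Riccati problem. For a scalar uncertain parameter and the $\ell_q$ cost, the two variances differ by the factor $2q-1$, which is optimal.
- Necessary and sufficient conditions for finite-time stabilization are obtained that match up to $\sqrt{\nu(1+2\ln T/\delta)}$ in the error bound and $\mathrm e^\delta$ in the state bound. For a given initial state, the design needs one semidefinite program of polynomial size and one convex minimization per step. It uses the current mean and covariance.
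- The losses are examined. For $\delta\le1$, the order $\ln T/\delta$ is unavoidable in the white-noise comparison. Under the exponential time hypothesis, no polynomial-time test has a polylogarithmic loss for unrestricted $\nu$.

Section II sets up the problem, and Section III states the comparison and the stabilization conditions. Section IV constructs the controller, and Section V treats sharpness. Section VI gives an example, and Section VII concludes.

*Notation.* $C'$ and $C^\dagger$ are the transpose and the pseudoinverse of $C$, and $e_i$ is the $i$th unit vector. $\mathcal E$ is expectation, $\bar x=\mathcal Ex$ and $\hat x=x-\mathcal Ex$. Bold letters denote pairs of matrices. Operations and inequalities on pairs are componentwise, and $\langle\cdot,\cdot\rangle$ on pairs is the sum of the two trace inner products. For $1\le q\le\infty$ with conjugate exponent $q^*$, we put $\Lambda_q=\{\lambda\in\mathbb R^T:\lambda\ge0,\ \|\lambda\|_{q^*}\le1\}$.

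## II. Preliminaries

Consider, for $0\le k<T$, the system
$$
\begin{cases}
x_{k+1}=A_1x_k+A_2\mathcal Ex_k+Bu_k^F+(C_1x_k+C_2\mathcal Ex_k+Du_k^F)w_k,\\
u_k^F=u_k+\rho\,\alpha_kMF_kz_k,\qquad z_k=N_1x_k+N_2\mathcal Ex_k,\\
x_0=\xi\in\mathbb R^n .
\end{cases}\tag{1}
$$
The scalar variables $\alpha_k,w_k$ are mutually independent, $\mathcal Ew_k=0$, $\mathcal Ew_k^2=1$, and $\alpha_k$ is Bernoulli with mean $\bar\alpha$. The errors $F_k$ form an unknown deterministic sequence in
$$\mathcal B=\{F\in\mathbb R^{d_1\times d_2}:F'F\le I\}.$$
Put $\nu=\max(d_1,d_2)$, $A=A_1+A_2$, $C=C_1+C_2$ and $N=N_1+N_2$. With $\rho=1$ and $u_k=K_1x_k+K_2\mathcal Ex_k$, (1) is the model of [1].

**Definition 2.1.** A *controller* assigns to each $(\xi,F_0,\dots,F_{k-1})$ a square-integrable input $u_k\in\mathbb R^m$ that is a function of $(\alpha_j,w_j)_{j<k}$.

This covers nonlinear and dynamic feedback of the past states and of their laws. Fix weights $R_0>0$ and $R_1,\dots,R_T\ge0$, and write
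$$J_l=\mathcal E(x_l'R_lx_l),\qquad J=(J_1,\dots,J_T),\qquad 
\mathcal J_q(\xi,\rho)=\inf_{\text{controllers}}\ \sup_{F_0,\dots,F_{T-1}\in\mathcal B}\|J\|_q .$$

**Definition 2.2.** Let $0<\epsilon_1\le\epsilon_2$. System (1) is *finite-time stabilizable* if some controller gives $\|J\|_\infty\le\epsilon_2$ for every error sequence and every $\xi$ with $\xi'R_0\xi\le\epsilon_1$.

For a pair $\mathbf P=(P,\Pi)$ of symmetric matrices and a random vector $x$ of matching size, set
$$V(\mathbf P,x)=\mathcal E(\hat x'P\hat x)+\bar x'\Pi\bar x .$$
Thus $J_l=V(\mathbf R_l,x_l)$ with $\mathbf R_l=(R_l,R_l)$. Associate with $\mathbf P$ the quantities
$$
\begin{aligned}
G&=B'PB+D'PD,& S&=B'PA_1+D'PC_1,& g&=\operatorname{tr}(M'GM),\\
H&=B'\Pi B+D'PD,& U&=B'\Pi A+D'PC,& h&=\operatorname{tr}(M'HM).
\end{aligned}
$$
For $s\ge0$, let $\mathcal M_s(\mathbf P)$ be the pair
$$
\left(\begin{bmatrix}A_1'PA_1+C_1'PC_1+s\bar\alpha gN_1'N_1&S'\\S&G\end{bmatrix},\ 
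\begin{bmatrix}A'\Pi A+C'PC+s\bar\alpha(\bar\alpha h+(1-\bar\alpha)g)N'N&U'\\U&H\end{bmatrix}\right).
$$
The map $\mathcal M_s$ is linear and preserves positive semidefiniteness. For $\mathbf P\ge0$, define
$$
\begin{aligned}
Q(x,u)&=V(\mathcal M_0(\mathbf P),(x,u)),\\
\beta&=\bar\alpha^2\big(g\,\mathcal E\|N_1\hat x\|^2+h\|N\bar x\|^2\big),\\
\gamma&=\bar\alpha(1-\bar\alpha)g\big(\mathcal E\|N_1\hat x\|^2+\|N\bar x\|^2\big).
\end{aligned}
$$
Then $Q$ is a nonnegative quadratic form, and
$$V(\mathcal M_s(\mathbf P),(x,u))=Q(x,u)+s(\beta+\gamma).\tag{2}$$

**Lemma 2.1.** Let $\mathbf P\ge0$, and write $x,u,z,F$ for $x_k,u_k,z_k,F_k$. For any matrix $F$,
$$V(\mathbf P,x_{k+1})=Q(x,u+\bar\alpha\rho MFz)+\rho^2\Gamma(F),\tag{3}$$
where $\Gamma(F)=\bar\alpha(1-\bar\alpha)\mathcal E(z'F'M'GMFz)$. Moreover:

(i) If $F\in\mathcal B$, then $Q(0,\bar\alpha MFz)\le\beta$ and $\Gamma(F)\le\gamma$.

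(ii) If $\rho F$ is drawn with centered, uncorrelated entries of variance $s$, then the average of (3) over $F$ equals (2).

*Proof.* Let $y$ be the next state produced by the actuator output $v=u+\bar\alpha\rho MFz$. Then
$$\bar y=A\bar x+B\bar v,\qquad \hat y=A_1\hat x+B\hat v+(C_1\hat x+D\hat v+C\bar x+D\bar v)w_k,$$
so $V(\mathbf P,y)=Q(x,v)$. The difference
$$x_{k+1}-y=(\alpha_k-\bar\alpha)\rho(B+w_kD)MFz$$
has mean zero and is uncorrelated with $y$. This gives (3). Next, $\hat z=N_1\hat x$, $\bar z=N\bar x$ and
$$Q(0,MFz)=\mathcal E(\hat z'F'M'GMF\hat z)+\bar z'F'M'HMF\bar z .$$
For any $\Omega\ge0$, we have $F'\Omega F\le(\operatorname{tr}\Omega)I$ on $\mathcal B$, which gives (i). In (ii), $\rho^2F'\Omega F$ averages to $s(\operatorname{tr}\Omega)I$, and the terms linear in $F$ average to zero. $\square$

## III. White-noise Comparison and Finite-time Stabilization

A gain pair $\mathbf K=(K,L)$ stands for the feedback $u=K\hat x+L\bar x$. Its Lyapunov operator is
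$$\mathcal L_{s,\mathbf K}(\mathbf P)=\begin{bmatrix}I\\ \mathbf K\end{bmatrix}'\mathcal M_s(\mathbf P)\begin{bmatrix}I\\ \mathbf K\end{bmatrix}.$$
Given gains $\mathbf K_0,\dots,\mathbf K_{T-1}$, we attach one backward equation to each constraint $l=1,\dots,T$:
$$\mathbf P^l_l=\mathbf R_l,\qquad \mathbf P^l_k=\mathcal L_{s,\mathbf K_k}(\mathbf P^l_{k+1})\quad(k<l).\tag{4}$$
We call $J_l^0=V(\mathbf P_0^l,\xi)$ the *white-noise costs* of these gains. By Lemma 2.1(ii), $J^0_l$ is the average of $J_l$ when the matrices $\rho F_k$ are drawn independently, with centered, uncorrelated entries of variance $s$.

For $\mathbf P\ge0$, let $\mathbf K^*=(-G^\dagger S,-H^\dagger U)$, and let $u^*$ be the corresponding feedback. Since $\mathcal M_0(\mathbf P)\ge0$, we have $GG^\dagger S=S$ and $HH^\dagger U=U$. Completing the square gives
$$Q(x,u)=Q(x,u^*)+Q(0,u-u^*),\tag{5}$$
and likewise $\operatorname{Ric}_s(\mathbf P):=\mathcal L_{s,\mathbf K^*}(\mathbf P)\le\mathcal L_{s,\mathbf K}(\mathbf P)$ for every $\mathbf K$.

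For $\lambda\ge0$ in $\mathbb R^T$, with $\lambda_0=0$, consider the Riccati equation
$$\mathbf P_T=\lambda_T\mathbf R_T,\qquad \mathbf P_k=\lambda_k\mathbf R_k+\operatorname{Ric}_s(\mathbf P_{k+1}).\tag{6}$$
Denote the second component of $\mathbf P_0$ by $\Pi_0(\lambda,s)$, and put
$$W_q(\xi,s)=\sup_{\lambda\in\Lambda_q}\xi'\Pi_0(\lambda,s)\xi .$$
The first lemma is the usual covariance formulation of constrained linear-quadratic control (compare [9]).

**Lemma 3.1.** For $1\le q\le\infty$, $W_q(\xi,s)$ is the infimum of $\|J^0\|_q$ over all gain sequences. It is also the infimum of $\|(\langle\mathbf R_l,\mathbf X_l\rangle)_{l=1}^T\|_q$ subject to
$$
\mathbf X_0=(0,\xi\xi'),\qquad
\mathbf Z_k=\begin{bmatrix}\mathbf X_k&\mathbf Y_k'\\ \mathbf Y_k&\mathbf \Sigma_k\end{bmatrix}\ge0,\qquad
\mathbf X_{k+1}=\mathcal M_s^*(\mathbf Z_k),\tag{7}
$$
where $\mathcal M_s^*$ is the adjoint of $\mathcal M_s$. For any feasible point, the gains $\mathbf K_k=\mathbf Y_k\mathbf X_k^\dagger$ satisfy $J_l^0\le\langle\mathbf R_l,\mathbf X_l\rangle$ for all $l$.

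*Proof.* See the Appendix.

In particular, $W_\infty(\xi,s)$ is the value of a semidefinite program with $2T$ matrix blocks of order $n+m$.

**Lemma 3.2.** Let $p\ge2$. If a real random variable $Y$ takes at most two values, at distance $2c$ from each other, then
$$(\mathcal E|Y|^p)^{2/p}\le(\mathcal EY)^2+(p-1)c^2 .$$

*Proof.* See the Appendix.

For equal probabilities this is Bonami's two-point inequality [10]. The general case can also be deduced from the biased constants in [11]. The next lemma, which is the key step, turns this statement about averages into a worst-case statement.

**Lemma 3.3.** Let $p\ge2$. For finitely many $l$, let $a_l$ be a vector in a real space with a positive semidefinite inner product. Let $b_l$ be a linear map from $\mathbb R^{d_1\times d_2}$ to that space, with $\|b_l(F)\|\le c_l$ on $\mathcal B$. Then
$$\Psi(\Theta)=\sum_l\frac12\int_{-1}^1\Big|\,\|a_l-b_l(\Theta)\|+c_l\tau\Big|^p\,d\tau\tag{8}$$
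is convex, and each minimizer $\Theta$ of $\Psi$ on $\mathcal B$ satisfies
$$\sum_l\|a_l+b_l(F-\Theta)\|^p\le\sum_l\big(\|a_l\|^2+(p-1)c_l^2\big)^{p/2}\qquad\text{for all }F\in\mathcal B .$$

*Proof.* See the Appendix.

We can now state the main results.

**Theorem 3.1.** For system (1), any $\xi$ and any $\rho\ge0$, the following hold.

(a) $\mathcal J_q(\xi,\rho)\ge W_q(\xi,\rho^2/\nu)$ for $1\le q\le\infty$.

(b) $\mathcal J_q(\xi,\rho)\le W_q(\xi,(2q-1)\rho^2)$ for $1\le q<\infty$.

(c) If $\nu=1$ and $\lambda\ge0$, the least worst-case value of $\lambda'J$ over all controllers is exactly $\xi'\Pi_0(\lambda,\rho^2)\xi$. It is attained by the linear gains $\mathbf K^*$ of (6).

**Theorem 3.2.** Let $\delta>0$ and $\kappa=1+2\ln T/\delta$.

(a) If system (1) is finite-time stabilizable, then
$$\Pi_0(\lambda,\rho^2/\nu)\le\frac{\epsilon_2}{\epsilon_1}R_0\qquad\text{for all }\lambda\in\Lambda_\infty.\tag{9}$$

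(b) System (1) is finite-time stabilizable if
$$\Pi_0(\lambda,\kappa\rho^2)\le \mathrm e^{-\delta}\frac{\epsilon_2}{\epsilon_1}R_0\qquad\text{for all }\lambda\in\Lambda_\infty.\tag{10}$$
The controller can be taken as $u_k=K_{1,k}x_k+K_{2,k}\mathcal Ex_k$, with gains that depend only on $k$, $\xi$, and the mean and covariance of $x_k$.

(c) For every $\xi$,
$$\mathcal J_\infty(\xi,\rho)\le \mathrm e^\delta\,W_\infty(\xi,\kappa\rho^2)\le \mathrm e^\delta\,\mathcal J_\infty(\xi,\sqrt{\nu\kappa}\,\rho).$$

Both theorems are proved in the Appendix, using the controller of Section IV.

**Remark 3.1.** Suppose that some controller meets the level $\epsilon_2$ at radius $\rho$. By (a) and (b), the controller of Section IV then meets the level $\mathrm e^\delta\epsilon_2$ at radius $\rho/\sqrt{\nu\kappa}$. For fixed $\nu$, these factors do not depend on $n$, $\bar\alpha$, the weights or the plant. For each $\xi$ the test is the program (7). We do not claim an efficient test of (9) or (10) for all $\xi$ at once.

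## IV. Construction of the Controller from Lyapunov Equations

Fix $1\le q<\infty$ and $s=(2q-1)\rho^2$. Choose any reference gains $\mathbf K_k=(K_k,L_k)$, for instance from (7), and solve (4).

At time $k$, let $u_k^0=K_k\hat x_k+L_k\bar x_k$. For $l>k$, let $Q_l,\beta_l,\gamma_l$ be the quantities of Section II for $\mathbf P=\mathbf P^l_{k+1}$ and $x=x_k$. Put
$$r_l(\Theta)=\big(Q_l(x_k,\,u_k^0-\bar\alpha\rho M\Theta z_k)+\rho^2\gamma_l\big)^{1/2}.$$
The *retuned controller* is
$$
u_k=u_k^0-\bar\alpha\rho M\Theta_kz_k,\qquad
\Theta_k\in\arg\min_{\Theta\in\mathcal B}\ \sum_{l>k}\int_{-1}^1\big|r_l(\Theta)+\rho\sqrt{\beta_l}\,\tau\big|^{2q}d\tau .\tag{11}
$$
For definiteness, take the minimizer of least Frobenius norm. The problem is convex and has $d_1d_2$ variables. It depends on $x_k$ only through its mean and covariance. The resulting gains are
$$K_{1,k}=K_k-\bar\alpha\rho M\Theta_kN_1,\qquad K_{2,k}=L_k-K_k-\bar\alpha\rho M\Theta_kN_2,$$
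so the correction lies within the uncertainty set itself.

**Theorem 4.1.** Let $J^0$ be the white-noise costs of the reference gains at variance $(2q-1)\rho^2$. Under (11),
$$\|J\|_q\le\|J^0\|_q\qquad\text{for all }F_0,\dots,F_{T-1}\in\mathcal B .$$

*Proof.* We show that the Lyapunov function
$$\Phi_k=\sum_{1\le l\le k}J_l^q+\sum_{l>k}V(\mathbf P_k^l,x_k)^q$$
does not increase. Fix $k$. For $l>k$, give triples $(x,u,y)$ with $y\in\mathbb R$ the squared seminorm $Q_l(x,u)+y^2$, and set
$$a_l=(x_k,u_k^0,\rho\sqrt{\gamma_l}),\qquad b_l(F)=(0,\bar\alpha\rho MFz_k,0),\qquad c_l=\rho\sqrt{\beta_l}.$$
Lemma 2.1 gives $\|b_l(F)\|\le c_l$ on $\mathcal B$, and
$$V(\mathbf P^l_{k+1},x_{k+1})\le\|a_l+b_l(F_k-\Theta_k)\|^2 .$$
By (2) and (4),
$$\|a_l\|^2+(2q-1)c_l^2=Q_l(x_k,u^0_k)+\rho^2\gamma_l+s\beta_l\le V(\mathbf P^l_k,x_k).$$
Since $r_l(\Theta)=\|a_l-b_l(\Theta)\|$, Lemma 3.3 applies to $\Theta_k$ with $p=2q$. It yields
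$$\sum_{l>k}V(\mathbf P^l_{k+1},x_{k+1})^q\le\sum_{l>k}V(\mathbf P^l_k,x_k)^q .$$
The term $l=k+1$ on the left is $J_{k+1}^q$, so $\Phi_{k+1}\le\Phi_k$. Finally, $\Phi_0=\|J^0\|_q^q$ and $\Phi_T=\|J\|_q^q$. $\square$

**Remark 4.1.** Opposing a matched uncertainty along a Lyapunov gradient goes back to Gutman [12]. Potentials that control many coordinates at once are standard in balancing games and online prediction [13], [14]. What is added here is the use of white-noise costs-to-go as coordinates, together with the implicit step (8). The argument then survives the multiplicative growth of the errors and gives the exact constant.

Controller (11) uses more information than the constant gains of [1]. In two cases it needs no separate covariance measurement.

- If $C_1=C_2=0$, $D=0$ and $\bar\alpha=1$, the state is deterministic and (11) is a state feedback.
- If $\nu=1$ and $\bar\alpha\rho BMN\bar x_k\ne0$ at every step, then $F_k$ can be read from $\bar x_{k+1}$, and the covariance can be propagated from the model.

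**Remark 4.2.** The $T$ backward equations (4) cannot be replaced by the single forward equation of [1, Theorems 4.1 and 4.2]. Take $n=2$, $T=1$, $R_k=I$, $\epsilon_1=\epsilon_2$, $A_1=e_1e_1'$ and $C_1=e_2e_1'/\sqrt2$, with all other coefficients zero. The forward equation gives $\operatorname{diag}(1,0,1,1)\le I$, so $P_0=P_1=I$ satisfies the condition of [1, Theorem 4.2]. Yet $\mathcal E\|x_1\|^2=\frac32\xi_1^2$, so the system is not finite-time stable. No result of [1] is used in our proofs.

## V. Sharpness of the Conditions

We use the single-input system
$$\zeta_{k+1}=\zeta_k,\qquad y^0_{k+1}=u_k^F,\qquad y^1_{k+1}=\mathcal Ey^0_k,\qquad y^{i+1}_{k+1}=y^i_k\quad(1\le i<T),\tag{12}$$
with $z_k=\zeta_k$, $M=1$ and $\nu=1$. Initially $\zeta_0=1$ and all other coordinates vanish. Put $t=\bar\alpha\rho$ and
$$v_k=\mathcal Eu_k^F=\bar u_k+tF_k,\qquad v_k=0\ \text{ for }k<0.$$
Then $y^i_k=v_{k-1-i}$ for $i\ge1$, and two facts follow.

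First, for any $\theta_0,\dots,\theta_{l-2}$, a suitable $R_l$ makes $J_l=(1+\sum_j\theta_jv_j)^2$. With zero gains and $s=\kappa\rho^2$, its white-noise cost is $1+\kappa t^2\sum_j\theta_j^2$.

Second, against any controller the errors can force $|v_k|\ge t$ for all $k$. It suffices to take $F_k=\pm1$ with the sign of $\bar u_k$.

**Theorem 5.1.** Fix $\bar\alpha\in(0,1]$ and $\kappa>0$, and consider all systems (1) with $\nu=1$.

(a) Let $1\le q<\infty$. If $\mathcal J_q(\xi,\rho)\le W_q(\xi,\kappa\rho^2)$ always holds, then $\kappa\ge2q-1$.

(b) Let $\delta>0$ and $T=r+2^r$ with $r\ge1$. If $\mathcal J_\infty(\xi,\rho)\le \mathrm e^\delta W_\infty(\xi,\kappa\rho^2)$ always holds on this horizon, then
$$\kappa\ge\frac r{\mathrm e^\delta-1}\ge\frac{\log_2T-1}{\mathrm e^\delta-1}.$$

*Proof.* (a) In (12), take $T=3$, $J_1=0$, $J_2=(1+v_0)^2$ and $J_3=(1-v_0)^2$. Then $\|J\|_q^q$ is even and convex in $v_0$. The assumed inequality and Lemma 3.1 therefore give
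$$|1+t|^{2q}+|1-t|^{2q}\le2(1+\kappa t^2)^q .$$
Comparing the coefficients of $t^2$ as $t\to0$ gives $2q(2q-1)\le2q\kappa$.

(b) At the times $r+1,\dots,T$, use the $2^r$ costs $(1+\sum_{j<r}\theta_jv_j)^2$ with $\theta\in\{-1,1\}^r$. Their maximum is $(1+\sum_{j<r}|v_j|)^2$. Hence
$$(1+rt)^2\le \mathrm e^\delta(1+\kappa rt^2).$$
The choice $t=1/\kappa$ gives $1+r/\kappa\le \mathrm e^\delta$. $\square$

The same conclusions hold with positive definite weights. Adding $\eta I$ to each $R_l$ can only increase $J$, and it changes the white-noise costs of the zero gains by $O(\eta)$.

We turn to the factor $\nu$. Write $\|\mathsf A\|_{2\to4}=\max_{\|f\|_2\le1}\|\mathsf Af\|_4$. By [15, Theorem 2.5], under the exponential time hypothesis (ETH), no polynomial-time algorithm approximates this norm for $r\times r$ matrices within a factor $\exp((\log r)^{1/4})$.

**Theorem 5.2.** Assume ETH, fix $c>0$, and put $\chi=(\ln(3nT\nu))^c$. No polynomial-time algorithm computes, from arbitrary rational data $\xi,\rho,R_l\ge0$ and coefficients of (1), a number $\widehat W$ with
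$$\chi^{-1}\mathcal J_\infty(\xi,\rho/\chi)\le\widehat W\le\chi\,\mathcal J_\infty(\xi,\chi\rho).$$

*Proof.* Let $\mathsf A$ have rows $a_1',\dots,a_r'$. Take $\bar\alpha=1$, $M=I_r$, $d_1=d_2=r$ and $T=r+2$. The state consists of $y^1,\dots,y^r,\zeta^1,\dots,\zeta^r\in\mathbb R^r$, with
$$y^1_{k+1}=u^F_k,\qquad y^{i+1}_{k+1}=y^i_k,\qquad \zeta^i_{k+1}=\zeta^{i-1}_k+a_ia_i'y^i_kw_k,\qquad z_k=\zeta_k^r,$$
where $\zeta^0_k=0$. Initially $\zeta^r_0=e_1$ and the other blocks vanish. The only nonzero cost is $J_T=\mathcal E(e_1'y_T^1)^2$.

Put $f_1=F_0e_1$ and $f_2=F_{r+1}'e_1$. These range over the unit ball, and
$$u_0^F=u_0+\rho f_1,\qquad z_{r+1}=\sum_{i=1}^ra_i(a_i'u_0^F)w_i,\qquad J_T=\mathcal E(e_1'u_{r+1}+\rho f_2'z_{r+1})^2 .$$
The input $u_{r+1}$ does not depend on $f_2$, and $u_0$ does not depend on $f_1$. Averaging over the sign of $f_2$ and then over that of $f_1$ shows that, for some choice of signs,
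$$J_T\ge\rho^4\sum_i(a_i'f_1)^2(a_i'f_2)^2.$$
The zero controller always gives equality. By the Cauchy–Schwarz inequality, the maximum of the right side is $\rho^4\|\mathsf A\|_{2\to4}^4$. Therefore
$$\mathcal J_\infty(\xi,\rho)=\rho^4\|\mathsf A\|_{2\to4}^4 .$$
With $\rho=1$, the number $\widehat W^{1/4}$ would approximate the norm within $\chi^{5/4}$ on either side. This factor is polylogarithmic in $r$, which contradicts [15]. $\square$

## VI. Verification Example

Nonlinear policies are known to outperform linear ones in other worst-case problems [16], [17]. The following example measures what retuning gains here, with a scalar error and a constant weight.

Let $r$ be a power of two and $T=2r$. Starting from $\mathsf a=\mathsf b=(1)$, the concatenation rule $(\mathsf a,\mathsf b)\mapsto(\mathsf a|\mathsf b,\ \mathsf a|{-\mathsf b})$ produces a Golay pair of length $r$ [18]. These are two sign sequences whose aperiodic autocorrelations cancel at every nonzero shift. Thus the vectors $\phi_i=(\mathsf a_i,\mathsf b_i)'/\sqrt T$, extended by zero, satisfy
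$$\sum_i\|\phi_i\|^2=1,\qquad \sum_i\phi_i'\phi_{i+j}=0\quad(j\ne0).\tag{13}$$
In system (12), with $t=\bar\alpha\rho>0$, choose $R_1=\dots=R_T$ so that
$$J_k=\|o_k\|^2,\qquad o_k=\sum_{i=1}^r\phi_iy^i_k=\sum_{i=1}^r\phi_iv_{k-1-i}.$$

*The retuned controller.* Take zero reference gains and $q=1+\ln T$. By (13), $J_l^0\le(2q-1)t^2$. Since $T^{1/q}<\mathrm e$, Theorem 4.1 gives, for every error sequence,
$$\|J\|_\infty\le \mathrm e\,(1+2\ln T)\,t^2 .$$

*Linear controllers.* Let $u_k=\sum_{j\le k}(K_{kj}x_j+L_{kj}\mathcal Ex_j)$, with arbitrary coefficients fixed in advance. Then $v_k$ and $o_k$ are affine in the errors, and $\partial v_j/\partial F_j=t$. By (13),
$$v_j=\sum_{i=1}^r\phi_i'o_{j+1+i}\qquad(0\le j<r).$$
The entries of $\phi_i$ have modulus $T^{-1/2}$. Differentiating in $F_j$ therefore gives
$$\sum_{k=1}^T\|\partial o_k/\partial F_j\|_1\ge t\sqrt T .$$
Sum this over the $T/2$ values of $j$. One of the $2T$ scalar components of $o_1,\dots,o_T$ must have a gradient of $\ell_1$ norm at least $t\sqrt T/4$. Hence some error sequence gives
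$$\|J\|_\infty\ge t^2T/16 .$$

For $T=2^{16}$, every linear controller has a worst-case peak of at least $4096\,t^2$, while (11) stays below $64\,t^2$.

This gap is the largest possible for $\nu=1$, up to the logarithm. By Theorem 3.1(c) with $\lambda=(1,\dots,1)$, linear gains always achieve $\|J\|_\infty\le\mathcal J_1\le T\mathcal J_\infty$.

## VII. Conclusion

Non-fragile finite-time stabilization under deterministic time-varying gain errors has been reduced to a white-noise Riccati problem, with explicit losses. The lower bound applies to every causal controller. The upper bound comes from gains that depend on the initial state and are retuned from the current mean and covariance.

For a scalar uncertain parameter, the comparison has the optimal constant for each finite $q$. For the peak constraint with $\delta\le1$, it has the optimal order in $T$. For matrix uncertainty, a polylogarithmic loss in polynomial time is ruled out under ETH, but the best dependence on $\nu$ remains open. So does the best guarantee when the covariance can be neither measured nor reconstructed.

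## VIII. Appendix

**The proof of Lemma 3.1.** Write $\mathbf E_k=[\,I\ \ \mathbf K_k'\,]'$. Given gains, define recursively $\mathbf Z_k=\mathbf E_k\mathbf X_k\mathbf E_k'$. This point is feasible for (7), because $\mathcal M_s^*$ preserves positive semidefiniteness. By (4), $\langle\mathbf P^l_k,\mathbf X_k\rangle$ does not depend on $k\le l$. Hence $\langle\mathbf R_l,\mathbf X_l\rangle=J_l^0$.

Conversely, take a feasible point and $\mathbf K_k=\mathbf Y_k\mathbf X_k^\dagger$. The Schur complement gives $\mathbf Z_k\ge\mathbf E_k\mathbf X_k\mathbf E_k'$. Therefore
$$\langle\mathbf P^l_{k+1},\mathbf X_{k+1}\rangle=\langle\mathcal M_s(\mathbf P^l_{k+1}),\mathbf Z_k\rangle\ge\langle\mathbf P^l_k,\mathbf X_k\rangle,$$
and so $\langle\mathbf R_l,\mathbf X_l\rangle\ge J^0_l$. The two infima thus agree.

The vectors $(\langle\mathbf R_l,\mathbf X_l\rangle)_l$ of feasible points form a convex set $\mathcal C$ in the nonnegative orthant. Since $\Lambda_q$ is convex and compact, the minimax theorem gives
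$$\inf_{c\in\mathcal C}\|c\|_q=\inf_{c\in\mathcal C}\max_{\lambda\in\Lambda_q}\lambda'c=\sup_{\lambda\in\Lambda_q}\inf_{c\in\mathcal C}\lambda'c=\sup_{\lambda\in\Lambda_q}\ \inf_{\text{gains}}\lambda'J^0 .$$
The pair $\sum_{l\ge\max(k,1)}\lambda_l\mathbf P_k^l$ obeys (6) with $\mathcal L_{s,\mathbf K_k}$ in place of $\operatorname{Ric}_s$. By backward induction it dominates $\mathbf P_k$, with equality for the gains $\mathbf K^*$. The last inner infimum is therefore $\xi'\Pi_0(\lambda,s)\xi$. $\square$

**The proof of Lemma 3.2.** Write $Y=\mu+cX$, where $X$ is centered and takes the values $X_1,X_0$ with probabilities $\theta,1-\theta$, and $X_1-X_0=2$. By continuity we may assume $\mu\ne0$ and $p>2$. For $\tau\ge0$, put
$$Y_i=\mu+\tau X_i,\qquad f(\tau)=\big(\theta|Y_1|^p+(1-\theta)|Y_0|^p\big)^{1/p}\ge|\mu| .$$
The function $f$ is $C^2$, with $f(0)=|\mu|$ and $f'(0)=0$. Differentiating twice and using Lagrange's identity gives
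$$f''=(p-1)f^{1-2p}\,\theta(1-\theta)|Y_0Y_1|^{p-2}(Y_1X_0-Y_0X_1)^2 .$$
The last factor equals $4\mu^2$. By the arithmetic–geometric mean inequality, $4\theta(1-\theta)|Y_0Y_1|^p\le f^{2p}$. Hence
$$4\theta(1-\theta)|Y_0Y_1|^{p-2}=\big(4\theta(1-\theta)\big)^{2/p}\big(4\theta(1-\theta)|Y_0Y_1|^p\big)^{1-2/p}\le f^{2p-4}.$$
It follows that $0\le f''\le(p-1)\mu^2f^{-3}$, and in particular $f'\ge0$. Multiplying by $2f'$ and integrating gives
$$(f')^2\le(p-1)(1-\mu^2/f^2).$$
For every $\eta>0$, the derivative of $(f^2-\mu^2+\eta)^{1/2}$ is therefore at most $\sqrt{p-1}$. Integrate over $[0,c]$ and let $\eta\to0$. $\square$

**The proof of Lemma 3.3.** The function $\psi_l(r)=\frac12\int_{-1}^1|r+c_l\tau|^pd\tau$ is even, convex and $C^1$. It is thus nondecreasing on $[0,\infty)$, and $\Psi$ is convex.

An index with $c_l=0$ adds a constant to $\Psi$ on $\mathcal B$ and equal amounts to both sides of the claim. So assume that all $c_l>0$. Let $\Theta$ be a minimizer, and put
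$$y_l=a_l-b_l(\Theta),\qquad r_l=\|y_l\|,\qquad \omega_l=y_l/r_l,$$
with $\omega_l=0$ if $r_l=0$. Put $t_l(F)=\langle\omega_l,b_l(F)\rangle$, which lies in $[-c_l,c_l]$ for $F\in\mathcal B$.

Let $\ell_l$ be the affine function with $\ell_l(\pm c_l)=|r_l\pm c_l|^p$. Its slope is
$$\frac{|r_l+c_l|^p-|r_l-c_l|^p}{2c_l}=\psi_l'(r_l).$$

*Step 1.* The function $t\mapsto(r_l^2+2r_lt+c_l^2)^{p/2}$ is convex on $[-c_l,c_l]$, and $\ell_l$ is its chord. For $F\in\mathcal B$, therefore,
$$\|y_l+b_l(F)\|^p\le\big(r_l^2+2r_lt_l(F)+c_l^2\big)^{p/2}\le\ell_l(t_l(F)).$$

*Step 2.* The derivative of $\Psi$ at $\Theta$ in the direction $F-\Theta$ is
$$-\sum_l\psi_l'(r_l)\big(t_l(F)-t_l(\Theta)\big).$$
Indices with $r_l=0$ contribute nothing, since $\psi_l'(0)=0$. This derivative is nonnegative by minimality. Hence
$$\sum_l\ell_l(t_l(F))\le\sum_l\ell_l(t_l(\Theta)).$$

*Step 3.* We have $\ell_l(t_l(\Theta))=\mathcal E|Y|^p$, where $Y$ takes the values $r_l\pm c_l$ and has mean
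$$r_l+t_l(\Theta)=\langle\omega_l,y_l+b_l(\Theta)\rangle=\langle\omega_l,a_l\rangle .$$
This mean has modulus at most $\|a_l\|$. Lemma 3.2 gives
$$\ell_l(t_l(\Theta))\le\big(\|a_l\|^2+(p-1)c_l^2\big)^{p/2}.$$
The three steps together prove the claim. $\square$

**The proof of Theorem 3.1.** (a) Fix a controller and $\lambda\ge0$, and solve (6) with $s=\rho^2/\nu$. We choose the errors one at a time. Once $F_0,\dots,F_{k-1}$ are chosen, the random vectors $x_k$ and $u_k$ are determined.

Let $F$ be the upper left $d_1\times d_2$ block of a uniformly random signed permutation matrix of order $\nu$. It lies in $\mathcal B$, and its entries are centered and uncorrelated with variance $1/\nu$. By Lemma 2.1(ii) and (5), one of its finitely many values, taken as $F_k$, gives
$$V(\mathbf P_{k+1},x_{k+1})\ge V(\operatorname{Ric}_s(\mathbf P_{k+1}),x_k)=V(\mathbf P_k,x_k)-\lambda_kJ_k .$$
Summing over $k$ yields a deterministic error sequence with
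$$\lambda'J\ge\xi'\Pi_0(\lambda,\rho^2/\nu)\xi .\tag{14}$$
For $\lambda\in\Lambda_q$, Hölder's inequality gives $\|J\|_q\ge\lambda'J$, and (a) follows.

(b) Apply Theorem 4.1, take the infimum over the reference gains, and use Lemma 3.1.

(c) The lower bound is (14). Now use the gains $\mathbf K^*$ of (6) with $s=\rho^2$. By (3), (5) and Lemma 2.1(i), every $F_k\in\mathcal B$ gives
$$V(\mathbf P_{k+1},x_{k+1})\le Q(x_k,u^*)+\rho^2(\beta+\gamma)=V(\mathbf P_k,x_k)-\lambda_kJ_k .$$
Summing over $k$ gives the upper bound. $\square$

**The proof of Theorem 3.2.** (a) If $\xi'R_0\xi=\epsilon_1$, Theorem 3.1(a) gives
$$\xi'\Pi_0(\lambda,\rho^2/\nu)\xi\le\mathcal J_\infty(\xi,\rho)\le\epsilon_2\qquad(\lambda\in\Lambda_\infty).$$
By homogeneity, this is (9).

(b) Take $q=1+\ln T/\delta$, so that $2q-1=\kappa$ and $T^{1/q}<\mathrm e^\delta$. For any reference gains, Theorem 4.1 gives
$$\|J\|_\infty\le\|J\|_q\le\|J^0\|_q\le T^{1/q}\|J^0\|_\infty .\tag{15}$$
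If (10) holds and $\xi'R_0\xi\le\epsilon_1$, then
$$W_\infty(\xi,\kappa\rho^2)\le \mathrm e^{-\delta}\epsilon_2<T^{-1/q}\epsilon_2 .$$
Lemma 3.1 supplies reference gains, depending on $\xi$, with $\|J^0\|_\infty\le T^{-1/q}\epsilon_2$. By (15), controller (11) gives $\|J\|_\infty\le\epsilon_2$.

(c) The first inequality follows from (15) and Lemma 3.1. The second is Theorem 3.1(a) at radius $\sqrt{\nu\kappa}\,\rho$. $\square$

## References

[1] T. Zhang, F. Deng and P. Shi, "Non-fragile finite-time stabilization for discrete mean-field stochastic systems," arXiv:2208.01414, 2022.

[2] R. Elliott, X. Li and Y.-H. Ni, "Discrete time mean-field stochastic linear-quadratic optimal control problems," *Automatica*, vol. 49, 2013.

[3] F. Amato, M. Ariola and C. Cosentino, "Finite-time control of discrete-time linear systems: Analysis and design conditions," *Automatica*, vol. 46, 2010.

[4] T. Zhang, F. Deng and W. Zhang, "Finite-time stability and stabilization of linear discrete time-varying stochastic systems," arXiv:1806.08470, 2018.

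[5] L. H. Keel and S. P. Bhattacharyya, "Robust, fragile, or optimal?" *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] G.-H. Yang, J. L. Wang and Y. C. Soh, "Guaranteed cost control for discrete-time linear systems under controller gain perturbations," *Linear Algebra Appl.*, vol. 312, 2000.

[7] D. S. Bernstein, "Robust static and dynamic output-feedback stabilization: Deterministic and stochastic perspectives," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[8] B. Gravell, P. Mohajerin Esfahani and T. Summers, "Robust control design for linear systems via multiplicative noise," arXiv:2004.08019, 2020.

[9] A. Gattami, "Generalized linear quadratic control," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[10] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[11] K. Oleszkiewicz, "On a nonsymmetric version of the Khinchine–Kahane inequality," in *Stochastic Inequalities and Applications*, Birkhäuser, 2003.

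[12] S. Gutman, "Uncertain dynamical systems: A Lyapunov min-max approach," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[13] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[14] N. Cesa-Bianchi and G. Lugosi, "Potential-based algorithms in on-line prediction and game theory," *Machine Learning*, vol. 51, 2003.

[15] B. Barak, F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," *Proc. STOC*, 2012; arXiv:1205.4484.

[16] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[17] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[18] M. J. E. Golay, "Complementary series," *IRE Trans. Inf. Theory*, vol. 7, 1961.
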